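\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem*{defn}{Definition}
\newtheorem*{assume}{Assumption (S)}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ss}{S^{\star}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\logdet}{logdet}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}

\title{Constant or logarithmic lifting suffices for spin models\\ with a stable semidefinite limit}
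\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a fixed number $k$ of sites, the $n$-vector model is solved as $n\to\infty$ by a semidefinite program with a log-determinant term. We show that $n$ can be far smaller than $k$ if the maximizer $\Ss$ of this program is well conditioned and satisfies a linear stability condition. In that case $n\ge C\log k$ suffices. Under a uniform version of the condition, $n\ge C$ suffices for every $k$. In both regimes we prove a log-Sobolev inequality with a constant independent of $n$ and $k$. We also express the relaxation time, the correlation matrix and the free energy per site through $\Ss$, each with error $O(1/n)$. For interactions of bounded norm, the uniform condition holds for ferromagnets on any graph if $\Ss$ has bounded row sums, and for lattice couplings of any sign if $\Ss$ has bounded norm. On the lattice torus in dimension $d\ge3$, the log-Sobolev inequality follows for large $n$ at every temperature above the spherical critical temperature, below which it fails. The logarithmic regime covers the vector Sherrington--Kirkpatrick model above its critical temperature, and the sine and Hadamard spin glasses at every fixed temperature.
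\end{abstract}

\section{Introduction}\label{sec:intro}

Consider $k$ sites carrying unit vectors $\sigma_1,\dots,\sigma_k\in\mathbb{S}^{n-1}$, where $n\ge2$. Given a symmetric $A\in\R^{k\times k}$ and an inverse temperature $\beta$, put $J=2\beta A$. The $n$-vector model is the probability measure with density proportional to
\begin{equation}\label{eq:model}
\exp\Big(\frac n2\sum_{i,j=1}^k J_{ij}\langle\sigma_i,\sigma_j\rangle\Big)
\end{equation}
with respect to the uniform probability measure. Its free energy $Q_n$ is the logarithm of the uniform average of \eqref{eq:model}.

On lattices, the limit $n\to\infty$ goes back to Stanley \cite{stanley} and to Kac and Thompson \cite{kac}. See \cite{pastur} for disordered couplings and \cite{aru} for a recent treatment. Tang, Khoo and Ying \cite{tky} found the limit for an arbitrary $J$ and fixed $k$. It is governed by the program
\begin{equation}\label{eq:sdp}
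q^\star=\max\Big\{\tfrac12\tr(JS)+\tfrac12\logdet S\ :\ S\succeq0,\ S_{ii}=1\text{ for all }i\Big\},
\end{equation}
a regularized form of the Goemans--Williamson relaxation \cite{gw}. They show that $Q_n=nq^\star+O(1)$ and that the Gram matrix of the spins concentrates at the unique maximizer $\Ss$. Their conclusion is that over-parameterization simplifies sampling, as it does optimization. The proof uses the density of the Gram matrix, so it needs $n>k$, and its constants depend on $k$.

This leaves open how much over-parameterization is needed. Some hypothesis on $J$ is to be expected if $n$ is much smaller than $k$, because the energy can have spurious local optima for $n$ as large as $k/2$ \cite{osv}. We give a sufficient condition that is read off from $\Ss$. Under it, the required spin dimension is constant or logarithmic in $k$.

The general mixing results that we know to be uniform in $k$ need a mean-field smallness condition on $J$. Bauerschmidt and Bodineau \cite{bb} prove a log-Sobolev inequality when $\lambda_{\max}(J)-\lambda_{\min}(J)<1$. Leake and Li \cite{ll} obtain an optimal spectral gap for Glauber dynamics when the matrix $(|J_{ij}|)$ has norm below one. In the scaling \eqref{eq:model}, neither range grows with $n$. For Ising spins one can reach the critical point, both for ferromagnets \cite{bd} and for the Sherrington--Kirkpatrick model \cite{openai}. The closest large-$n$ result is due to Kupiainen \cite{kup}. For the translation-invariant lattice ferromagnet above the spherical critical temperature, he proved that the $1/n$ expansion is asymptotic and that there is a mass gap for large $n$. For that model, therefore, expansions of the free energy and correlations are known. What we add is the log-Sobolev inequality, the relaxation time, and the treatment of interactions with no symmetry, sign condition or geometry.

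\subsection{Main contributions}\label{sec:main}

A \emph{correlation matrix} is a positive semidefinite matrix with unit diagonal. We write $\circ$ for the entrywise product, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute row sum. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ is the maximum norm. The diagonal matrix with diagonal $v$ is $D_v$.

Let $X\in\R^{k\times n}$ have rows $x_i=\sqrt n\,\sigma_i$. It takes values in $\cM=(\sqrt n\,\mathbb{S}^{n-1})^k$, and $\mu$ denotes its law. With $\nabla$ the Riemannian gradient on $\cM$, the \emph{log-Sobolev constant} $L$ and the \emph{relaxation time} $\tau$ are the smallest numbers such that
\[
\Ent_\mu(f^2)\le 2L\,\E_\mu|\nabla f|^2,\qquad \Var_\mu(f)\le\tau\,\E_\mu|\nabla f|^2
\]
for all Lipschitz $f$. The correlation function is $\xi_{ij}=\E\langle\sigma_i,\sigma_j\rangle$.

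\paragraph{Stability of the semidefinite limit}
By the optimality conditions for \eqref{eq:sdp}, $\Ss$ is the only positive definite correlation matrix of the form $(\Lambda-J)^{-1}$ with $\Lambda$ diagonal. Linearizing the constraint $\diag(\Lambda-J)^{-1}=\one$ in $\Lambda$ gives the matrix $-\Ss\circ\Ss$. Our hypothesis bounds its inverse along the segment
\[
S_t=(1-t)I+t\Ss,\qquad t\in[0,1].
\]

\begin{defn}
Let $K\ge2$. The interaction $J$ is \emph{$K$-stable} if
\[
\|\Ss\|\le K,\qquad \|(\Ss)^{-1}\|\le K,\qquad \|(S_t\circ S_t)^{-1}\|_\infty\le K\quad\text{for all }t\in[0,1].
\]
It is \emph{uniformly $K$-stable} if $\|\Ss\|_\infty\le K$ and $\|(S_t\circ G)^{-1}\|_\infty\le K$ for all $t\in[0,1]$ and all correlation matrices $G$.
\end{defn}

The choices $G=\one\one^\top$ and $G=S_t$ show that uniform stability implies stability. There are absolute constants $c_0,c_1$ for which Theorems \ref{thm:lsi}--\ref{thm:corr} hold under the following assumption.

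\begin{assume}
Either (a) $J$ is uniformly $K$-stable and $n\ge K^{c_0}$, or (b) $J$ is $K$-stable and $n\ge K^{c_0}\ln(3k)$.
\end{assume}

\paragraph{Sampling}
The central result concerns mixing. It also gives $\Ss$ a dynamical meaning.

\begin{thm}\label{thm:lsi}
Under Assumption (S),
\[
L\le K^{c_1}\qquad\text{and}\qquad \big|\tau-\|\Ss\|\big|\le \frac{K^{c_1}}{n}.
\]
\end{thm}

Hence the ordinary Langevin diffusion on $\cM$, started from the uniform measure, has relative entropy at most $nk\|J\|e^{-2s/K^{c_1}}$ with respect to $\mu$ at time $s$. This diffusion does not use $\Ss$. Its discretization under a log-Sobolev inequality is analyzed in \cite{le}.

\paragraph{Free energy}
A non-asymptotic estimate of $Q_n$ was proposed as a problem in \cite{tky}. We identify the term of order $n^0$ and bound the remainder per site uniformly in $k$.

\begin{thm}\label{thm:free}
Under Assumption (S),
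\[
\Big|Q_n-nq^\star+\frac12\logdet(\Ss\circ\Ss)\Big|\le K^{c_1}\frac kn .
\]
\end{thm}

\paragraph{Correlation function}
The approximate sampler of \cite{tky} rotates a Cholesky factor of $\Ss$ at random, which is impossible for $n<k$. Part (ii) below shows that normalized Gaussian vectors can be used in its place.

\begin{thm}\label{thm:corr}
Under Assumption (S), the following hold.
\begin{enumerate}
\item[(i)] $\|\xi-\Ss\|\le K^{c_1}/n$. Moreover, $\mathbb{P}\big[|\langle\sigma_i,\sigma_j\rangle-\xi_{ij}|\ge u\big]\le2e^{-nu^2/K^{c_1}}$ for all $i,j$ and $u>0$.
\item[(ii)] Let $Z\in\R^{k\times n}$ have independent $\mathcal N(0,\Ss)$ columns and rows $z_i$. There is a coupling with
\[
\frac1k\sum_{i=1}^k\E\Big|\sigma_i-\frac{z_i}{|z_i|}\Big|^2\le\frac{12K}{n}.
\]
\end{enumerate}
\end{thm}

\paragraph{Stable interactions}
The next statement verifies the hypothesis for three classes. In the first two, stability follows from boundedness alone.

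\begin{thm}\label{thm:examples}
Let $\kappa\ge2$.
\begin{enumerate}
\item[(i)] \emph{Ferromagnets.} Suppose $J_{ij}\ge0$ for $i\ne j$, $\|J\|\le\kappa$ and $\|\Ss\|_\infty\le\kappa$. Then $J$ is uniformly $\kappa^{c}$-stable for an absolute constant $c$.
\item[(ii)] \emph{Lattice couplings of any sign.} Suppose the sites form a connected graph whose balls of radius $r$ have at most $\kappa(1+r)^\kappa$ vertices, and $J_{ij}=0$ when $\dist(i,j)>1$. If $\|J\|\le\kappa$ and $\|\Ss\|\le\kappa$, then $J$ is uniformly $K(\kappa)$-stable.
\item[(iii)] \emph{Mean-field couplings.} There is $\varepsilon(\kappa)>0$ such that $J$ is $K(\kappa)$-stable whenever, for some $\lambda\in\R$, the matrix $G=(\lambda I-J)^{-1}$ satisfies
\[
\kappa^{-1}I\preceq G\preceq\kappa I,\qquad \max_i|G_{ii}-1|\le\varepsilon(\kappa),\qquad \max_i\sum_{j\ne i}G_{ij}^4\le\frac\kappa k .
\]
\end{enumerate}
\end{thm}

Every fixed $J$ is $K$-stable for some $K$, so Theorem \ref{thm:lsi} gives $L\ge\tau\to\|\Ss\|$ as $n\to\infty$. Now take a family of couplings on graphs as in (ii), with $\|J\|\le\kappa$. It has a common log-Sobolev constant for all $n$ beyond a common threshold \emph{if and only if} $\|\Ss\|$ is bounded on the family.

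For $d\ge3$, let $\epsilon(p)=2\sum_{m=1}^d(1-\cos p_m)$. The spherical critical point is $\theta_c=\int_{[-\pi,\pi]^d}\epsilon(p)^{-1}\frac{dp}{(2\pi)^d}$.

\begin{cor}\label{cor:models}
Let $\theta>0$.
\begin{enumerate}
\item[(a)] Let $J$ be $\theta$ times the adjacency matrix of $(\mathbb{Z}/\ell\mathbb{Z})^d$, with $d,\ell\ge3$. If $\theta<\theta_c$ and $n\ge C_d(\theta_c-\theta)^{-c}$, where $c$ is absolute, then Assumption (S) holds with $K$ independent of $\ell$. If $\theta>\theta_c$, then $\liminf_{\ell\to\infty}\tau/k>0$ for every $n$.
\item[(b)] Let $J$ be $\theta$ times a GOE matrix with off-diagonal variance $1/k$, and let $\theta<1$. With probability tending to one as $k\to\infty$, Assumption (S) holds with $K=K(\theta)$ for all $n\ge C(\theta)\ln k$.
\item[(c)] Let $J=\theta O$, where $\theta$ is arbitrary and $O$ is symmetric and orthogonal with $|O_{ij}|\le b/\sqrt k$. For $k\ge k_0(\theta,b)$, Assumption (S) holds with $K=K(\theta,b)$ for all $n\ge C(\theta,b)\ln k$.
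\end{enumerate}
\end{cor}

The second half of (a) is the infrared bound of \cite{fss}, and it shows that the threshold is sharp. For $d=3$ one has $\theta_c\approx0.2527$, while \cite{bb} covers $\theta<1/12$ and \cite{ll} covers $\theta<1/6$. In (b) and (c), the criterion of \cite{bb} covers $\theta<1/4$ and $\theta<1/2$. Those results hold for small $n$ as well, and ours do not. Part (c) includes symmetric Hadamard matrices and the sine model, whose Ising version shows glassy behavior at low temperature \cite{mpr}.

\subsection{Outline}
Section \ref{sec:background} constructs a diffusion on $\cM$ preconditioned by $\Ss$. Because $\Ss$ has unit diagonal, the leading part of the constraint force cancels at every configuration. This cancellation is the main idea of the paper. Section \ref{sec:lsi} proves Theorem \ref{thm:lsi}, and Section \ref{sec:free} proves Theorems \ref{thm:free} and \ref{thm:corr}. Section \ref{sec:examples} proves Theorem \ref{thm:examples} and Corollary \ref{cor:models}. Section \ref{sec:discussion} lists what remains open.

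\section{Background on constrained Gaussian measures}\label{sec:background}

In Sections \ref{sec:background}--\ref{sec:free}, the letter $C$ denotes $K^c$ for an absolute exponent $c$ that may change from line to line. The exponent $c_0$ is chosen after all of these.

Let $S$ be any correlation matrix with $\|S\|\le K$ whose inverse $M=S^{-1}$ has $\|M\|\le K$. Let $\omega$ be the uniform probability measure on $\cM$, and define
\[
\|U\|_M^2=\tr(U^\top MU),\qquad \cH(X)=\tfrac12\|X\|_M^2,\qquad \mu_S\propto e^{-\cH}\,\omega .
\]
Since $(\Ss)^{-1}+J$ is diagonal, $\mu=\mu_{\Ss}$. Expectations refer to $\mu_S$ unless stated otherwise.

\paragraph{Standard inequalities}
If $G$ is a correlation matrix, Schur's theorem \cite[Chapter 5]{hj} gives
\begin{equation}\label{eq:schur}
\|G\circ B\|\le\|B\|\ \text{ for all }B,\qquad G\circ B\succeq\lambda_{\min}(B)I\ \text{ for symmetric }B.
\end{equation}
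For any two matrices, the Cauchy--Schwarz inequality on rows gives
\begin{equation}\label{eq:rows}
\|B\circ B'\|_\infty\le\|B\|\,\|B'\|.
\end{equation}
A measure with log-Sobolev constant $L$ satisfies the Poincar\'e inequality with constant $L$. It also satisfies Herbst's bound \cite[Chapter 5]{bgl} and the Aida--Stroock inequality \cite{as}:
\begin{equation}\label{eq:herbst}
\ln\E e^{f-\E f}\le \tfrac12L\,\mathrm{Lip}(f)^2,\qquad \|f-\E f\|_{L^p}\le\sqrt{Lp}\,\big\||\nabla f|\big\|_{L^p}\quad(p\ge2).
\end{equation}
Multiplying the density by $e^V$ changes $L$ by at most the factor $e^{\sup V-\inf V}$ (Holley--Stroock). Every probability measure satisfies Rothaus' inequality $\Ent(f^2)\le\Ent((f-\E f)^2)+2\Var f$. Both facts are in \cite[Chapter 5]{bgl}.

\paragraph{A preconditioned diffusion}
For $X\in\R^{k\times n}$ with nonzero rows, put
\[
\Sigma=XX^\top/n,\qquad N=(S\circ\Sigma)^{-1},\qquad \iota\colon\R^k\to\R^{k\times n},\quad \iota v=D_vX/\sqrt n .
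\]
Then $(\iota^*V)_i=\langle x_i,v_i\rangle/\sqrt n$ for a matrix $V$ with rows $v_i$. Letting $S$ act on $\R^{k\times n}$ by left multiplication, we have $\iota^*S\iota=N^{-1}$. On $\cM$, the map $\iota$ is an isometry, the tangent space is $\ker\iota^*$, and $\|N\|\le K$ by \eqref{eq:schur}. Define
\[
P=I-S\iota N\iota^*,\qquad \T=PS=PSP^*=S-S\iota N\iota^*S .
\]
One has $\iota^*P=0$ and $\langle V,\T V\rangle=\min_v\langle V+\iota v,S(V+\iota v)\rangle$. So for $V$ tangent to $\cM$,
\begin{equation}\label{eq:elliptic}
K^{-1}\|V\|_F^2\le\langle V,\T V\rangle\le\|S\|\,\|V\|_F^2 .
\end{equation}
Let $\cL f=e^{\cH}\operatorname{div}(e^{-\cH}\T\nabla f)$, computed with Euclidean derivatives. Each row of the field $\T\nabla f$ has vanishing radial component on the whole domain. Its Euclidean divergence therefore equals its divergence on $\cM$. Also $\T\iota=0$, so $\cL$ restricts to an elliptic operator on $\cM$. This operator is symmetric in $L^2(\mu_S)$, with Dirichlet form $\E\langle\nabla f,\T\nabla f\rangle$. It generates the $\cM$-valued diffusion
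\begin{equation}\label{eq:sde}
dX_s=b(X_s)\,ds+\sqrt2\,P(X_s)S^{1/2}\,dW_s,\qquad b=-\T MX+\operatorname{div}\T,
\end{equation}
where $W$ is a standard Brownian motion in $\R^{k\times n}$. Projected diffusions of this form are standard in constrained sampling \cite{clv,zhang}. What matters here is the choice of the metric $M$.

On $\cM$, define $\rho,y\in\R^k$ and $F,R\in\R^{k\times n}$ by
\begin{equation}\label{eq:defs}
\begin{aligned}
\rho&=\diag\big(S(N\circ\Sigma)S\big),& F&=S(N\circ S)X,\\
y&=N\big(\rho+\iota^*F/\sqrt n\big),\qquad& R&=SD_yX-F .
\end{aligned}
\end{equation}
By \eqref{eq:schur} and the definition of $y$,
\begin{equation}\label{eq:normal}
|\rho|_\infty\le C,\qquad \iota^*R=\sqrt n\,\rho .
\end{equation}
The size of these terms is measured by
\[
\alpha(X)=1+|y|_\infty+\max_i|R_i|/\sqrt n,
\]
where $R_i$ is the $i$-th row of $R$. The next two statements say that \eqref{eq:sde} is close to an Ornstein--Uhlenbeck equation.

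\begin{prop}\label{prop:drift}
On $\cM$, one has $b(X)=-X+R(X)/n$.
\end{prop}

\begin{prop}\label{prop:lip}
Let $X,X'\in\cM$ and $U=X'-X$, and mark quantities evaluated at $X'$ with a prime. Then
\begin{align}
\sqrt n\,\|P'-P\|_{\mathrm{HS}}+\|F'-F\|_F&\le C\|U\|_F,\label{eq:lip1}\\
\sqrt n\,|y'-y|+\|R'-R\|_F&\le C\alpha(X)\|U\|_F,\label{eq:lip2}\\
\alpha(X')&\le\alpha(X)\big(1+C\|U\|_F/\sqrt n\big).\label{eq:lip3}
\end{align}
Here $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert--Schmidt norm of a linear map.
\end{prop}

Only $\alpha(X)$ appears in \eqref{eq:lip2}, and $X'$ is arbitrary. Suppose $X_s$ and $X_s'$ solve \eqref{eq:sde} with the same Brownian motion. By It\^o's formula and the two propositions, the drift of $\|U_s\|_M^2$ is
\begin{equation}\label{eq:contract}
2\langle U,M(b'-b)\rangle+2\|M^{1/2}(P'-P)S^{1/2}\|_{\mathrm{HS}}^2\le\Big(-2+\frac{C\alpha(X)}n\Big)\|U\|_M^2 .
\end{equation}

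\begin{proof}[Proof of Proposition \ref{prop:drift}]
On $\cM$ we have $\iota^*X=\sqrt n\,\one$, so $-\T MX=-PX=-X+SD_{N\one}X$. Use $e,f\in\{1,\dots,n\}$ for spin components. Then
\begin{equation}\label{eq:T}
\T_{ie,jf}=S_{ij}\delta_{ef}-\frac1n\sum_{l,p}S_{il}\,x_{le}\,N_{lp}\,x_{pf}\,S_{pj}.
\end{equation}
In $(\operatorname{div}\T)_{ie}=\sum_{j,f}\partial_{jf}\T_{ie,jf}$, the derivative can fall on three factors.

The factor $x_{pf}$ contributes $-\sum_{l,p}S_{il}x_{le}N_{lp}S_{pp}$. Since $S_{pp}=1$, this cancels the term $SD_{N\one}X$ above.

The factor $x_{le}$ contributes $-\frac1n\sum_{l,p}S_{il}N_{lp}S_{pl}x_{pe}=-F_{ie}/n$.

The factor $N_{lp}$ contributes $-\frac1n\sum_lS_{il}x_{le}\sum_p\partial^{(p)}N_{lp}$, where $\partial^{(p)}=\sum_{j,f}S_{pj}x_{pf}\partial_{jf}$. We have $\partial^{(p)}\Sigma_{qr}=S_{qp}\Sigma_{pr}+\Sigma_{qp}S_{pr}$. Therefore
\[
\sum_p\partial^{(p)}N_{lp}=-\sum_{p,q,r}N_{lq}S_{qr}\big(S_{qp}\Sigma_{pr}+\Sigma_{qp}S_{pr}\big)N_{rp}=-\sum_qN_{lq}\Big(\rho_q+\frac{\langle x_q,F_q\rangle}{n}\Big)=-y_l .
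\]
This contribution is $(SD_yX)_{ie}/n$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lip}]
We have $|\Sigma'_{ij}-\Sigma_{ij}|\le(|u_i|+|u_j|)/\sqrt n$. Hence every symmetric $B$ satisfies
\[
\|B\circ(\Sigma'-\Sigma)\|_F\le2\|B\|\,\|U\|_F/\sqrt n .
\]
Apply this to $N'-N=-N'(S\circ(\Sigma'-\Sigma))N$, and then to $N'\circ\Sigma'-N\circ\Sigma=(N'-N)\circ\Sigma'+N\circ(\Sigma'-\Sigma)$. Since $|\Sigma'_{ij}|\le1$, we get
\begin{equation}\label{eq:lipN}
\|N'-N\|_F+|\rho'-\rho|\le C\|U\|_F/\sqrt n .
\end{equation}
Together with $\|\iota'-\iota\|_{\mathrm{HS}}=\|U\|_F/\sqrt n$, this gives the bound on $P'-P$. Next,
\[
F'-F=S(N'\circ S)U+S\big((N'-N)\circ S\big)X .
\]
The first term has norm at most $C\|U\|_F$ by \eqref{eq:schur}. Row $i$ of $((N'-N)\circ S)X$ has norm at most $\sqrt n\sum_j|N'_{ij}-N_{ij}||S_{ij}|\le K\sqrt n\,|(N'-N)_i|$. Now \eqref{eq:lipN} completes the proof of \eqref{eq:lip1}.

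For \eqref{eq:lip2}, write
\begin{equation}\label{eq:Rdiff}
R'-R=\sqrt n\,S\iota'(y'-y)+V,\qquad V=SD_yU-(F'-F),
\end{equation}
and note that $\|V\|_F\le C\alpha(X)\|U\|_F$. Applying $\iota'^*$ and using \eqref{eq:normal} at both points gives
\[
\sqrt n\,(y'-y)=N'\big[\sqrt n\,(\rho'-\rho)-(\iota'-\iota)^*R-\iota'^*V\big].
\]
The vector $(\iota'-\iota)^*R$ has entries $\langle u_i,R_i\rangle/\sqrt n$, so its norm is at most $\alpha(X)\|U\|_F$. This bounds $y'-y$, and \eqref{eq:Rdiff} then bounds $R'-R$. Finally, \eqref{eq:lip3} is a consequence of \eqref{eq:lip2}.
\end{proof}

\section{Log-Sobolev inequality and relaxation time}\label{sec:lsi}

This section proves Theorem \ref{thm:lsi}. We keep the general matrix $S$ of Section \ref{sec:background} and write $L(S)$ for the log-Sobolev constant of $\mu_S$. Set
\[
a(S)=\E\alpha,\qquad \gamma(X)=\max_i|(MX)_i|/\sqrt n,\qquad \cG=\{X\in\cM:\alpha\le\sqrt n,\ \gamma\le2K\},
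\]
\[
\eta(S)=nk\,\E\big[(\alpha+\gamma)\,1_{\cG^c}\big].
\]
We need three intermediate results. The first deduces a log-Sobolev inequality when $\cG$ carries almost all the mass. The third goes in the opposite direction. The constants $L_0,C_1,a_0$ below are fixed absolute powers of $K$.

\begin{prop}\label{prop:criterion}
There are $L_0$ and $C_1$ such that $n\ge C_1$ and $\eta(S)\le1/C_1$ imply $L(S)\le L_0$.
\end{prop}

\begin{prop}\label{prop:moments}
Suppose $L(S)\le2L_0$ and $n\ge C$. Write $a=a(S)$, $\bar y=\E y$ and $\tilde y=y-\bar y$. Then $\|\alpha\|_{L^p}\le2a$ for $2\le p\le n/C$. For every site $i$ and every unit vector $v\in\R^k$,
\begin{gather}
\E\tilde y_i^2\le Ca^2/n,\qquad \E|v^\top D_{\tilde y}X|^2\le Ca^2,\qquad \E|v^\top X|^2+\E|v^\top F|^2\le Cn,\label{eq:m1}\\
\E|v^\top R|^2\le C\big(n+n|\bar y|_\infty^2+a^2\big),\label{eq:m2}\\
\|\E\Sigma-S\|\le Ca/n.\label{eq:m3}
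\end{gather}
\end{prop}

\begin{prop}\label{prop:improve}
There is $a_0$ with the following property. Suppose $\|(S\circ S)^{-1}\|_\infty\le K$ and $n\ge C\ln(3k)$. If $L(S)\le2L_0$ and $a(S)\le\sqrt n$, then $a(S)\le a_0$ and $\eta(S)\le1/C_1$.
\end{prop}

We derive the theorem first and prove the propositions afterwards.

\begin{proof}[Proof of Theorem \ref{thm:lsi}]
Each $S_t$ is a correlation matrix with $\|S_t\|,\|S_t^{-1}\|\le K$. We show that
\begin{equation}\label{eq:path}
L(S_t)\le L_0\quad\text{and}\quad a(S_t)\le C\qquad\text{for all }t\in[0,1].
\end{equation}

In case (a) of Assumption (S), take $S=S_t$. At every $X\in\cM$, each of $S,M,N$ has $\|\cdot\|_\infty$ at most $K$. From \eqref{eq:defs} we obtain in turn $|F_i|\le K^2\sqrt n$, $|y|_\infty\le C$ and $|R_i|\le C\sqrt n$. So $\alpha\le C$ and $\gamma\le K$ everywhere. Thus $\eta(S_t)=0$, and Proposition \ref{prop:criterion} gives \eqref{eq:path}.

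In case (b) we use a continuity argument. Its combination with an $\ell_\infty$ stability bound is modeled on proofs of local laws for random matrices \cite{ekyy}. We may assume $4\le a_0<\sqrt n$. Let
\[
\mathcal T=\{t\in[0,1]:L(S_t)\le L_0,\ a(S_t)\le a_0\}.
\]
For $S=I$ one finds $y=2\cdot\one$, $R=X$, $\alpha=4$ and $\gamma=1$. So $0\in\mathcal T$ by Proposition \ref{prop:criterion}. The function $a(S_t)$ is continuous in $t$, and so is $L(S_t)$ by the Holley--Stroock bound. Hence $\mathcal T$ is closed. Every point of $\mathcal T$ has a neighborhood on which $L(S_t)\le2L_0$ and $a(S_t)\le\sqrt n$. Propositions \ref{prop:improve} and \ref{prop:criterion} put this neighborhood inside $\mathcal T$. Therefore $\mathcal T=[0,1]$, which proves \eqref{eq:path}.

We turn to $\tau$, with $S=\Ss$. The first column of $X$ has mean zero and covariance $\xi=\E\Sigma$. Testing the Poincar\'e inequality on linear functions of this column gives $\tau\ge\|\xi\|$. By \eqref{eq:m3}, $\tau\ge\|S\|-C/n$.

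For the upper bound, let $\lambda$ be the smallest positive eigenvalue of $-\cL$, with smooth eigenfunction $f$. By \eqref{eq:elliptic} we have $\tau\le\|S\|/\lambda$, so it suffices to show $\lambda\ge1-C/n$. Start two solutions of \eqref{eq:sde} from independent samples of $\mu$, and drive them by the same Brownian motion. Then
\[
e^{-\lambda s}\,\E|f(X_0')-f(X_0)|\le\E|f(X_s')-f(X_s)|\le c_f\,\E\|U_s\|_M
\]
with $c_f$ independent of $s$. Let $V=C\alpha/n$ be the function in \eqref{eq:contract}. The process $\|U_s\|_M^2\exp(2s-\int_0^sV(X_r)\,dr)$ is a supermartingale. The Cauchy--Schwarz inequality and the Feynman--Kac formula give
\[
(\E\|U_s\|_M)^2\le e^{-2s}\,\E\|U_0\|_M^2\;\E e^{\int_0^sV(X_r)dr}\le e^{(-2+\zeta)s}\,\E\|U_0\|_M^2,
\]
where $\zeta=\sup\{\E[Vg^2]-\E\langle\nabla g,\T\nabla g\rangle:\E g^2=1\}$. Letting $s\to\infty$ yields $\lambda\ge1-\zeta/2$.

By \eqref{eq:elliptic}, $\Ent(g^2)\le2L_0K\,\E\langle\nabla g,\T\nabla g\rangle$. The variational formula for entropy then gives
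\[
\zeta\le(2L_0K)^{-1}\ln\E e^{2L_0KV}.
\]
Let $\delta$ be the Frobenius distance to the set $\{\alpha\le2a\}$, which has measure at least $1/2$. Then $\delta$ is $1$-Lipschitz and $(\E\delta)^2\le2\Var\delta\le2L_0$. By \eqref{eq:lip3}, $\alpha\le2a(1+C\delta/\sqrt n)$. Herbst's bound for $\delta$ now gives $\zeta\le C/n$, as required.
\end{proof}

The proof of Proposition \ref{prop:criterion} passes from Fisher information to transport cost and then to entropy. Its second step adapts the HWI argument of Otto and Villani \cite{ov}. We use the following known result \cite[Theorems 10.41 and 23.14]{villani}. Let $\nu,\mu$ have smooth positive densities on a compact connected Riemannian manifold with nonnegative Ricci curvature and normalized volume $\omega$. Then an optimal coupling for the squared geodesic distance is given by $X'\sim\nu$ and $X=\exp_{X'}(V)\sim\mu$, where $V$ is a tangent field with $|V|=\dist(X,X')$, and
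\begin{equation}\label{eq:tangent}
\KL(\mu\|\omega)\ge\KL(\nu\|\omega)+\E\Big\langle\nabla\ln\frac{d\nu}{d\omega}(X'),V\Big\rangle .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:criterion}]
Let $\nu=g\mu_S$ be a probability measure with $g$ smooth and positive. Put $\cI=\E_\nu|\nabla\ln g|^2$ and $\eta=\eta(S)$. Let $\mathsf W$ be the quadratic Wasserstein distance between $\nu$ and $\mu_S$ for the geodesic distance on $\cM$.

\emph{Transport cost.} Let $X_s$ solve \eqref{eq:sde} with $X_0\sim\mu_S$. Let $X_s'$ start from $\nu$ and solve \eqref{eq:sde} with the same Brownian motion and the extra drift $\T\nabla\ln g$. The second diffusion is reversible for $\nu$, so $X_s\sim\mu_S$ and $X_s'\sim\nu$ for all $s$. Put $\phi(s)=\E\|U_s\|_M^2$. On $\cG$ we have $C\alpha/n\le1/2$ when $n\ge C_1$. Off $\cG$ we use $\|U\|_M^2\le4Knk$. Then \eqref{eq:contract} gives
\[
\frac{d\phi}{ds}\le-\tfrac32\phi+C\eta+C\sqrt{\phi\,\cI}\le-\phi+C(\cI+\eta).
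\]
Geodesic distance on $\cM$ is at most $\pi/2$ times Frobenius distance. Letting $s\to\infty$, we obtain
\begin{equation}\label{eq:WI}
\mathsf W^2\le C(\cI+\eta).
\end{equation}

\emph{Entropy.} Now let $(X',X,V)$ be the optimal coupling in \eqref{eq:tangent}, and let $U=X'-X$. We have $\nabla\ln(d\nu/d\omega)=\nabla\ln g-\nabla\cH$, and
\[
\KL(\nu\|\mu_S)=\KL(\nu\|\omega)-\KL(\mu_S\|\omega)+\E[\cH(X')-\cH(X)].
\]
Since $\cH$ is convex on $\R^{k\times n}$, $\cH(X')-\cH(X)\le\langle MX',U\rangle$. So \eqref{eq:tangent} implies
\[
\KL(\nu\|\mu_S)\le\mathsf W\sqrt{\cI}+\E\langle MX',U+V\rangle .
\]
A geodesic of speed $|v_i|$ on a sphere of radius $\sqrt n$ has acceleration $|v_i|^2/\sqrt n$. Hence $|u_i+v_i|\le|v_i|^2/(2\sqrt n)$. Also $\|U\|_F\le\|V\|_F$. Writing $MX'=MX+MU$, we get
\[
\langle MX',U+V\rangle\le\big(\tfrac12\gamma(X)+2K\big)\|V\|_F^2 .
\]
Since $\|V\|_F^2\le\pi^2nk$, the right side has expectation at most $3K\mathsf W^2+C\eta$. With \eqref{eq:WI}, this gives $\KL(\nu\|\mu_S)\le C(\cI+\eta)$. By homogeneity and approximation, every Lipschitz $f$ satisfies
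\begin{equation}\label{eq:defective}
\Ent(f^2)\le C\,\E|\nabla f|^2+\tfrac12\E f^2,
\end{equation}
provided $C_1$ is large enough.

\emph{Removing the last term.} If $f$ vanishes on a set of measure at least $1/2$, Jensen's inequality gives $\Ent(f^2)\ge(\ln2)\,\E f^2$. As $\ln2>1/2$, \eqref{eq:defective} then yields $\E f^2\le C\,\E|\nabla f|^2$. For general $f$, apply this to the positive and negative parts of $f$ minus a median. This gives $\Var f\le C\,\E|\nabla f|^2$. Rothaus' inequality and \eqref{eq:defective} for $f-\E f$ finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:moments}]
By \eqref{eq:lip3}, $\ln\alpha$ is Lipschitz with constant $C/\sqrt n$. Herbst's bound and Jensen's inequality give $\E\alpha^p\le a^pe^{Cp^2/n}$. This proves the first claim.

By \eqref{eq:lip2}, every fixed $u\in\R^k$ satisfies
\begin{equation}\label{eq:grady}
|\nabla\langle u,y\rangle|\le C\alpha|u|/\sqrt n .
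\end{equation}
The Poincar\'e inequality gives the bound on $\E\tilde y_i^2$. Under the symmetry $X\mapsto-X$, the function $y$ is even and $F$ is odd. So all coordinates of $v^\top X$, $v^\top F$ and $w=v^\top D_{\tilde y}X$ have mean zero. The $n$ coordinates of $v^\top X$ and of $v^\top F$ are $C$-Lipschitz by \eqref{eq:lip1}, so each has variance at most $C$. For $w_e=\sum_jv_j\tilde y_jx_{je}$, the product rule and \eqref{eq:grady} give
\[
\sum_{e=1}^n|\nabla w_e|^2\le\sum_{e=1}^n\Big(2\sum_jv_j^2\tilde y_j^2+\frac{C\alpha^2}n\sum_jv_j^2x_{je}^2\Big)=2n\sum_jv_j^2\tilde y_j^2+C\alpha^2 .
\]
The Poincar\'e inequality completes the proof of \eqref{eq:m1}. Then \eqref{eq:m2} follows from
\begin{equation}\label{eq:split}
R=SD_{\bar y}X+SD_{\tilde y}X-F .
\end{equation}

For \eqref{eq:m3}, we use $\E\,\cL\langle x_i,x_j\rangle=0$. By \eqref{eq:T}, $\sum_e\T_{ie,je}=nS_{ij}-(S(N\circ\Sigma)S)_{ij}$. With Proposition \ref{prop:drift}, this gives the exact identity
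\begin{equation}\label{eq:SD}
n(\E\Sigma-S)=\frac1{2n}\E\big[RX^\top+XR^\top\big]-\E\big[S(N\circ\Sigma)S\big].
\end{equation}
Evaluate both sides as quadratic forms at $v$. The last term is at most $C$ by \eqref{eq:schur}. The other term on the right is at most $Ca$ in absolute value, by \eqref{eq:m1}, \eqref{eq:m2} and $|\bar y|_\infty\le a$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:improve}]
By \eqref{eq:normal}, $\rho_i=\langle x_i,R_i\rangle/n$. Insert \eqref{eq:split} and take expectations:
\[
\big((S\circ\E\Sigma)\bar y\big)_i=\E\rho_i-\frac1n\E\langle x_i,(SD_{\tilde y}X)_i\rangle+\frac1n\E\langle x_i,F_i\rangle .
\]
By \eqref{eq:m1}, the right side is at most $C(1+a/\sqrt n)$ in absolute value. By \eqref{eq:rows} and \eqref{eq:m3}, replacing $\E\Sigma$ with $S$ on the left costs at most $Ca^2/n$. Since $a\le\sqrt n$, we obtain $|(S\circ S)\bar y|_\infty\le C$. Stability gives $|\bar y|_\infty\le C$, and \eqref{eq:m2} gives $\E|R_i|\le C\sqrt n$.

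Thus the $2k$ functions $y_i$ and $|R_i|/\sqrt n$ have means bounded by $C$. Their gradients are bounded by $C\alpha/\sqrt n$, by \eqref{eq:lip2}. Take $p=2+\ln k$ in the second inequality of \eqref{eq:herbst}, and bound a maximum by an $\ell_p$ norm. This gives
\[
a\le C+Ck^{1/p}\sqrt{p/n}\,\|\alpha\|_{L^p}\le C+Ca\sqrt{\ln(3k)/n}.
\]
For $n\ge C\ln(3k)$ the last term is at most $a/2$. So $a\le a_0$ for a power $a_0$ of $K$.

We may assume $\sqrt n\ge4a_0$. Markov's inequality with the moment $p=n/C$ gives $\mu_S(\alpha>\sqrt n)\le e^{-n/C}$. By \eqref{eq:m3},
\[
\E|(MX)_i|^2/n=(M\,\E\Sigma\,M)_{ii}\le K+C/n\le K^2 .
\]
The function $|(MX)_i|/\sqrt n$ has Lipschitz constant at most $K/\sqrt n$, so Herbst's bound gives $\mu_S(\gamma>2K)\le ke^{-n/C}$. Since $\gamma\le K\sqrt k$ everywhere, the Cauchy--Schwarz inequality yields
\[
\eta(S)\le nk\,(2a_0+K\sqrt k)\sqrt{2k}\;e^{-n/C}.
\]
This is at most $1/C_1$ once $n/\ln(3k)$ exceeds a large enough power of $K$.
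\end{proof}

\section{Free energy and correlation function at finite $n$}\label{sec:free}

Under Assumption (S), \eqref{eq:path} shows that Proposition \ref{prop:moments} applies to every $S_t$, with $a\le C$. We now use it to prove the two static statements. All $O(\cdot)$ terms in this section have implied constant $C$.

\begin{proof}[Proof of Theorem \ref{thm:free}]
For $S=S_t$, let
\[
\Phi(t)=\ln\int e^{-\cH}d\omega+\frac{nk}2-\frac n2\logdet S .
\]
Then $\Phi(0)=0$. From $(\Ss)^{-1}=\Lambda-J$ we get $\tr(J\Ss)=\tr\Lambda-k$, and hence $\Phi(1)=Q_n-nq^\star$. Write $\dot S=\Ss-I$, which has zero diagonal. Differentiating gives
\[
2\dot\Phi=n\tr\big(M\dot SM(\E\Sigma-S)\big).
\]
Insert \eqref{eq:SD}, using $RX^\top/n=S(D_y-N\circ S)\Sigma$. With $Y=\dot SM\Sigma$ and $\Gamma=S\circ Y+\dot S\circ\Sigma$, we obtain
\begin{equation}\label{eq:dPhi}
2\dot\Phi=\sum_i\E[y_iY_{ii}]-\E\langle N,\Gamma\rangle .
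\end{equation}

Each entry of $Y$ or $\Sigma$ has the form $\langle v^\top X,x_j\rangle/n$ with $|v|\le C$. Its squared gradient is at most $2(n|v|^2+|v^\top X|^2)/n^2$. By \eqref{eq:m1} and the Poincar\'e inequality, its variance is $O(1/n)$. Also $\|\E Y-\dot S\|=O(1/n)$ by \eqref{eq:m3}. Since $\dot S_{ii}=0$ and $\Var y_i=O(1/n)$,
\[
\E[y_iY_{ii}]=\bar y_i\,\E Y_{ii}+\mathrm{Cov}(y_i,Y_{ii})=O(1/n).
\]

We turn to the second term of \eqref{eq:dPhi}. Put $\Delta=S\circ(\Sigma-S)$ and $N_0=(S\circ S)^{-1}$. The matrix $\dot S$ is a difference of two correlation matrices, so \eqref{eq:schur} and \eqref{eq:m3} give
\[
\|\E\Delta\|+\|\E\Gamma-2S\circ\dot S\|=O(1/n).
\]
In particular $\|\E\Gamma\|\le C$. Since $\|S\|_F^2+\|\dot S\|_F^2\le Ck$, the entrywise variance bounds give
\[
\E\|\Delta\|_F^2+\E\|\Gamma-\E\Gamma\|_F^2=O(k/n).
\]
Next, $N-N_0=-N\Delta N_0=-N_0\Delta N_0+N_0\Delta N\Delta N_0$. The first expression shows $\E\|N-N_0\|_F^2=O(k/n)$. The second shows that $\E N-N_0$ has trace norm $O(k/n)$. Therefore
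\begin{align*}
\E\langle N,\Gamma\rangle&=\langle N_0,\E\Gamma\rangle+\langle\E N-N_0,\E\Gamma\rangle+\E\langle N-N_0,\Gamma-\E\Gamma\rangle\\
&=\langle N_0,2S\circ\dot S\rangle+O(k/n)=\frac{d}{dt}\logdet(S_t\circ S_t)+O(k/n).
\end{align*}
Integrating \eqref{eq:dPhi} over $t\in[0,1]$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:corr}]
Take $S=\Ss$. The first claim of (i) is \eqref{eq:m3}. The second follows from Herbst's bound, because $\Sigma_{ij}$ has Lipschitz constant at most $\sqrt{2/n}$.

For (ii), let $X_s$ be a stationary solution of \eqref{eq:sde}. Let $Z_s$ be a stationary solution of $dZ=-Z\,ds+\sqrt2S^{1/2}dW$ with the same $W$. Then $Z_s$ has the required Gaussian law. The map $M^{1/2}(I-P)S^{1/2}$ is an orthogonal projection of rank $k$. So $\phi(s)=\E\|X_s-Z_s\|_M^2$ satisfies
\[
\frac{d\phi}{ds}=-2\phi+\frac2n\E\langle X-Z,MR\rangle+2k\le-\phi+\frac{\E\|R\|_M^2}{n^2}+2k\le-\phi+3k,
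\]
where we used $\E\|R\|_M^2\le Cnk$ from \eqref{eq:m2}. Any weak limit point of the laws of $(X_s,Z_s)$ is then a coupling with $\E\|X-Z\|_F^2\le3Kk$. To conclude, use $|\sigma_i-z_i/|z_i||\le2|x_i-z_i|/\sqrt n$.
\end{proof}

\section{Stable interactions}\label{sec:examples}

This section verifies stability. The three parts of Theorem \ref{thm:examples} are statements of linear algebra and do not involve $n$.

\begin{proof}[Proof of Theorem \ref{thm:examples}]
Write $M=(\Ss)^{-1}=\Lambda-J$. The diagonal of $M\Ss=I$ gives $\Lambda_{ii}=1+(J\Ss)_{ii}$. So in cases (i) and (ii), $\|M\|\le1+\kappa^2+\kappa\le\kappa^3$. The matrices $M_t=S_t^{-1}$ obey the same bound.

\emph{Part (i).} Consider a positive definite matrix $D-B$, where $D$ is diagonal and $B$ is entrywise nonnegative with zero diagonal. By the Perron--Frobenius theorem, $D^{-1}B$ has spectral radius below one. So $(D-B)^{-1}=\sum_{r\ge0}(D^{-1}B)^rD^{-1}$ is entrywise nonnegative. In particular, $\Ss$ is nonnegative. For $t<1$, the identity
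\[
M_t=\frac1{1-t}\Big(I-t\big(tI+(1-t)M\big)^{-1}\Big)
\]
shows that $M_t$ also has the form $D-B$. The vector $u=S_t\one$ has entries in $[1,\kappa]$, and $M_tu=\one$. Hence $\sum_jB_{ij}\le D_{ii}u_i$, and $\|M_t\|_\infty\le2\kappa^4$.

Let $G$ be the Gram matrix of unit vectors $g_1,\dots,g_k\in\R^k$. Define the isometry $V\colon\R^k\to(\R^k)^k$ by $Vv=(v_ig_i)_i$. Put $\Pi=I-VV^\top$ and $\mathbf M=M_t\otimes I$. Then $S_t\circ G=V^\top\mathbf M^{-1}V$, and the Schur complement formula gives
\[
(S_t\circ G)^{-1}=V^\top\mathbf MV-V^\top\mathbf M\,\Pi\,(\Pi\mathbf M\Pi)^{-1}\,\Pi\,\mathbf MV,
\]
with the inverse taken on the range of $\Pi$. The projection $\Pi$ is block diagonal, so it commutes with $D\otimes I$. Thus
\[
\Pi(\Pi\mathbf M\Pi)^{-1}\Pi=\sum_{r\ge0}\big(\Pi(D^{-1}B\otimes I)\Pi\big)^r(D^{-1}\otimes I)\Pi .
\]
The $(i,j)$ block of this series has norm at most $\sum_r((D^{-1}B)^rD^{-1})_{ij}=(S_t)_{ij}$. It follows that
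\[
\|(S_t\circ G)^{-1}\|_\infty\le\|M_t\|_\infty+\|M_t\|_\infty^2\|S_t\|_\infty\le\kappa^{12}.
\]

\emph{Part (ii).} We use the Combes--Thomas argument \cite{ct}. Suppose $B$ is symmetric, $B\succeq\epsilon I$, and $|B_{ij}|\le\epsilon^{-1}e^{-\epsilon\dist(i,j)}$ for some $\epsilon>0$. Fix $j$, and let $D$ be diagonal with entries $e^{h\dist(i,j)}$. By Schur's test and the growth condition,
\[
\|DBD^{-1}-B\|\le\max_i\sum_l|B_{il}|\big(e^{h\dist(i,l)}-1\big)\le\epsilon/2
\]
for a small $h=h(\epsilon,\kappa)>0$. Then $\|DB^{-1}D^{-1}\|\le2/\epsilon$, so $|(B^{-1})_{ij}|\le2\epsilon^{-1}e^{-h\dist(i,j)}$.

Taking $B=M$ shows that the entries of $\Ss$ decay exponentially, with constants depending only on $\kappa$. For a correlation matrix $G$, the matrix $S_t\circ G$ has the same decay, and $S_t\circ G\succeq\kappa^{-3}I$ by \eqref{eq:schur}. So its inverse decays exponentially as well. The growth condition bounds the row sums of $\Ss$ and of this inverse.

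\emph{Part (iii).} Let $B$ be the off-diagonal part of $G\circ G$, and let $\varepsilon=\varepsilon(\kappa)$ be small. We have $G\circ G\succeq\kappa^{-1}(1-\varepsilon)I$. So $I+uB\succeq(2\kappa)^{-1}I$ for all $u\in[0,1]$. Every row of $B$ has Euclidean norm at most $\sqrt{\kappa/k}$. The identity $(I+uB)^{-1}=I-uB(I+uB)^{-1}$ then gives
\[
\|(I+uB)^{-1}\|_\infty\le K_0:=1+2\kappa^{3/2}.
\]
Let $r=(24\kappa^3K_0)^{-1}$, and require $\varepsilon\le r/(2K_0)$. For $|z|_\infty\le r$, put $G_z=(G^{-1}-D_z)^{-1}$. Then $(2\kappa)^{-1}I\preceq G_z\preceq2\kappa I$ and $\|G_z-G\|\le2\kappa^2r$. By \eqref{eq:rows},
\begin{equation}\label{eq:near}
\|G_z\circ G_z-I-B\|_\infty\le6\kappa^3r+3\varepsilon\le\frac1{2K_0}.
\end{equation}
The Jacobian of $z\mapsto\diag G_z$ is $G_z\circ G_z$. So on the ball $|z|_\infty\le r$, the map
\[
z\mapsto z-(I+B)^{-1}(\diag G_z-\one)
\]
has Lipschitz constant at most $1/2$ in the maximum norm. It moves the origin by at most $K_0\varepsilon\le r/2$, so it has a fixed point $z$ in the ball. There $G_z$ is a positive definite correlation matrix and $G_z^{-1}+J$ is diagonal. Hence $G_z=\Ss$.

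Finally, $S_t\circ S_t=I+t^2(\Ss\circ\Ss-I)$. By \eqref{eq:near}, this differs from $I+t^2B$ by at most $1/(2K_0)$ in the norm $\|\cdot\|_\infty$. Its inverse therefore has norm at most $2K_0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:models}]
\emph{Part (a).} By uniqueness, $\Ss$ is translation invariant. So it has Fourier multiplier $(m+\theta\epsilon(p))^{-1}$ for some $m>0$. Its entries are nonnegative, so $\|\Ss\|_\infty=1/m$. The Green function on the torus is the periodization of the nonnegative Green function on $\mathbb Z^d$. Suppose $\theta<\theta_c$, and put $\theta'=\max(\theta,\theta_c/2)$. Since $d\ge3$,
\[
1=\Ss_{ii}\ge\int_{[-\pi,\pi]^d}\frac{1}{m+\theta'\epsilon(p)}\frac{dp}{(2\pi)^d}\ge\frac{\theta_c}{\theta'}-C_d\sqrt m .
\]
Thus $\|\Ss\|_\infty\le C_d(\theta_c-\theta)^{-2}$, and Theorem \ref{thm:examples}(i) applies.

Now suppose $\theta>\theta_c$. The infrared bound \cite{fss} states that $\hat\xi(p)\le1/(\theta\epsilon(p))$ for $p\ne0$. We also have $\sum_p\hat\xi(p)=k$. Therefore $\tau\ge\|\xi\|\ge\hat\xi(0)\ge k(1-\theta_c/\theta-o(1))$.

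\emph{Part (b).} Take $\lambda=1+\theta^2>2\theta$ in Theorem \ref{thm:examples}(iii). By the semicircle law and the convergence of the extreme eigenvalues, the following holds with probability tending to one: $G$ is positive definite, $\|G\|$ and $\|G^{-1}\|$ are bounded, and $k^{-1}\tr G=1+o(1)$.

Condition on the eigenvalues, so that the eigenvectors are Haar distributed. Concentration on the sphere gives $\max_i|G_{ii}-k^{-1}\tr G|\to0$ in probability. The off-diagonal part of each row of $G$ has length at most $\|G\|$ and a uniform direction in $\R^{k-1}$. The $\ell_4$ norm of a uniform unit vector is $1$-Lipschitz, with mean at most $(3/k)^{1/4}$. So it exceeds $3k^{-1/4}$ with probability at most $e^{-c\sqrt k}$. A union bound over the rows verifies the last hypothesis.

\emph{Part (c).} Choose $u\in(0,1)$ with $u/(1-u^2)=\theta$, and let $\lambda=1/(1-u^2)$. Since $O^2=I$, we have $G=I+uO$. Its eigenvalues lie in $\{1-u,1+u\}$. Moreover, $|G_{ii}-1|\le b/\sqrt k$ and $\sum_{j\ne i}G_{ij}^4\le b^2/k$. Theorem \ref{thm:examples}(iii) applies for large $k$.
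\end{proof}

\section{Discussion}\label{sec:discussion}

For stable interactions, the program \eqref{eq:sdp} describes the lifted model well before $n$ reaches $k$. It determines the free energy, the correlations and the relaxation time, and it certifies that Langevin dynamics mixes rapidly.

The results have three limitations. First, we do not know whether the factor $\ln k$ in case (b) of Assumption (S) is necessary. It enters because we control the multipliers $y_i$ at all sites at once. Second, we have not optimized the exponent $c_0$, and the theorems say nothing about $n=1,2,3$. Third, the ordered phase is not covered. There $\|\Ss\|$ grows with $k$, and by Corollary \ref{cor:models}(a) the relaxation time can grow as well. It would be interesting to know whether \eqref{eq:sde} still contracts in that phase once global rotations are factored out.

\begin{thebibliography}{99}

\bibitem{as} S.~Aida and D.~Stroock, \emph{Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities}, Math. Res. Lett., 1 (1994), pp.~75--86.

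\bibitem{aru} J.~Aru and A.~Korzhenkova, \emph{The spherical model and the large-$N$ limit of the spin $O(N)$ model via the Gaussian free field}, arXiv:2405.04501, 2024.

\bibitem{bgl} D.~Bakry, I.~Gentil, and M.~Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

\bibitem{bb} R.~Bauerschmidt and T.~Bodineau, \emph{A very simple proof of the LSI for high temperature spin systems}, J. Funct. Anal., 276 (2019), pp.~2582--2588.

\bibitem{bd} R.~Bauerschmidt and B.~Dagallier, \emph{Log-Sobolev inequality for near critical Ising models}, Comm. Pure Appl. Math., 77 (2024), pp.~2568--2576.

\bibitem{clv} G.~Ciccotti, T.~Leli\`evre, and E.~Vanden-Eijnden, \emph{Projection of diffusions on submanifolds: application to mean force computation}, Comm. Pure Appl. Math., 61 (2008), pp.~371--408.

\bibitem{ct} J.~M. Combes and L.~Thomas, \emph{Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators}, Comm. Math. Phys., 34 (1973), pp.~251--270.

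\bibitem{ekyy} L.~Erd\H{o}s, A.~Knowles, H.-T. Yau, and J.~Yin, \emph{The local semicircle law for a general class of random matrices}, Electron. J. Probab., 18 (2013), no.~59.

\bibitem{fss} J.~Fr\"ohlich, B.~Simon, and T.~Spencer, \emph{Infrared bounds, phase transitions and continuous symmetry breaking}, Comm. Math. Phys., 50 (1976), pp.~79--95.

\bibitem{gw} M.~X. Goemans and D.~P. Williamson, \emph{Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming}, J. ACM, 42 (1995), pp.~1115--1145.

\bibitem{hj} R.~A. Horn and C.~R. Johnson, \emph{Topics in Matrix Analysis}, Cambridge University Press, 1991.

\bibitem{kac} M.~Kac and C.~J. Thompson, \emph{Spherical model and the infinite spin dimensionality limit}, Phys. Norveg., 5 (1971), pp.~163--168.

\bibitem{kup} A.~J. Kupiainen, \emph{On the $1/n$ expansion}, Comm. Math. Phys., 73 (1980), pp.~273--294.

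\bibitem{ll} J.~Leake and A.~Li, \emph{Beyond the Bochner method: optimal spectral gaps for block dynamics of spin systems like the $O(N)$ model}, arXiv:2611.05228, 2026.

\bibitem{le} M.~B. Li and M.~A. Erdogdu, \emph{Riemannian Langevin algorithm for solving semidefinite programs}, arXiv:2010.11176, 2020.

\bibitem{mpr} E.~Marinari, G.~Parisi, and F.~Ritort, \emph{Replica field theory for deterministic models (II): a non-random spin glass with glassy behavior}, J. Phys. A, 27 (1994), pp.~7647--7668.

\bibitem{osv} L.~O'Carroll, V.~Srinivas, and A.~Vijayaraghavan, \emph{The Burer--Monteiro SDP method can fail even above the Barvinok--Pataki bound}, arXiv:2211.12389, 2022.

\bibitem{openai} OpenAI, \emph{A spectral gap throughout the high-temperature Sherrington--Kirkpatrick phase}, preprint, github.com/openai/math, 2026.

\bibitem{ov} F.~Otto and C.~Villani, \emph{Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality}, J. Funct. Anal., 173 (2000), pp.~361--400.

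\bibitem{pastur} L.~Pastur, \emph{Disordered spherical model}, J. Stat. Phys., 27 (1982), pp.~119--151.

\bibitem{stanley} H.~E. Stanley, \emph{Spherical model as the limit of infinite spin dimensionality}, Phys. Rev., 176 (1968), pp.~718--722.

\bibitem{tky} X.~Tang, Y.~Khoo, and L.~Ying, \emph{On a spherically lifted spin model at finite temperature}, arXiv:2506.02220, 2025.

\bibitem{villani} C.~Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.

\bibitem{zhang} W.~Zhang, \emph{Ergodic SDEs on submanifolds and related numerical sampling schemes}, ESAIM Math. Model. Numer. Anal., 54 (2020), pp.~391--430.

\end{thebibliography}
\end{document}
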